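# Which Smooth Losses Are Limits of Consistent Polyhedral Surrogates? Top-$k$ Classification and Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro, Frongillo, Goodwill and Thilagar found a polyhedral surrogate that is consistent for top-$k$ classification under the argmax link. We extend this example to a characterization. Consider any differentiable, convex, shift-invariant surrogate whose unique minimizer identifies the label distribution. We show that it is a limit of consistent polyhedral surrogates, with its link unchanged, if and only if it satisfies a first-order embedding condition. The result covers top-$k$, every variant that restricts the allowed $k$-sets, and, away from the boundary of the simplex, every discrete loss. Cross-entropy satisfies the condition. Pairwise logistic and exponential losses do not, and no convex surrogate near them has a linear regret bound under any link. We also determine the cost of keeping the argmax link. For the worst family of $k$-subsets of $n$ labels, the best linear regret constant of a convex surrogate is $k^{(1/2+o(1))n}$, and a single polyhedral surrogate achieves this bound for all families.

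## 1 Introduction

A top-$k$ classifier outputs $k$ of $n$ labels and succeeds if the true label is among them. Applications often restrict the output further. A page of search results, for instance, may exclude near-duplicates. The usual method for these problems is to learn a score for each label by minimizing a convex *surrogate loss*, and then apply a *link* that turns scores into a prediction. The customary link is argmax, which returns the allowed set of highest total score.

Smooth surrogates such as cross-entropy estimate the label distribution and come with a natural link [13, 16, 17]. Consistent *polyhedral* (convex and piecewise-linear) surrogates have linear regret bounds, which smooth, locally strongly convex surrogates lack [10]. One would therefore like to replace a smooth surrogate by a nearby polyhedral one, without losing consistency or changing the link.

Finocchiaro, Frongillo, Goodwill and Thilagar [8] gave the first consistent polyhedral surrogate for top-$k$ and proved that it works with argmax. Their surrogate comes from the embedding framework [9], which applies to every discrete loss but chooses both the surrogate and the link. Nowak-Vila et al. [14] analyze the same construction with argmax decoding under extra assumptions on the target. Fei and Luo [7] show that an embedding need not be consistent under argmax. Cao et al. [6] modify Fenchel–Young losses to obtain smooth surrogates with linear regret bounds, using a link built for the purpose. These results do not say which surrogates and links have consistent polyhedral replacements.

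We answer this question for regular smooth surrogates in Theorem 2.7. A replacement exists exactly when the surrogate *embeds the target to first order*. We prove necessity and test common surrogates in § 3, and construct the replacements in § 4. One consequence strengthens the existence theorem of [8] directly: arbitrarily close to cross-entropy, there is a polyhedral surrogate that is consistent under argmax for all $k$ at once. Finally, we determine the worst-case regret constant that argmax allows when the $k$-sets are restricted (§ 5).

## 2 Setting

The labels are $\mathcal Y=\{1,\dots,n\}$ with $n\ge3$. Let $\Delta$ be the simplex of label distributions, $\Delta^\circ$ its relative interior, and $\bar p$ the uniform distribution. We write $u_{[i]}$ for the $i$th largest entry of $u$, and $u(S)=\sum_{i\in S}u_i$. Unmarked norms are Euclidean.

A *discrete loss* is a map $\ell:\mathcal R\times\mathcal Y\to\mathbb R_+$ with $\mathcal R$ finite. It is *balanced* if $\sum_y\ell(r,y)$ does not depend on $r$. Our main examples come from nonempty families $\mathcal F$ of $k$-subsets of $\mathcal Y$, where $1\le k<n$:
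$$\ell_{\mathcal F}(S,y)=\mathbf 1\{y\notin S\},\qquad T_{\mathcal F}(u)=\arg\max_{S\in\mathcal F}u(S).$$
Every $\ell_{\mathcal F}$ is balanced. An *argmax link* is any selection from $T_{\mathcal F}$. Taking all $k$-sets gives the top-$k$ loss $\ell_k$ and its argmax link $\psi_k$.

Unless stated otherwise, a surrogate is a loss $L:V\times\mathcal Y\to\mathbb R_+$ on $V=\{u\in\mathbb R^n:\sum_iu_i=0\}$. Equivalently, it is a loss on $\mathbb R^n$ that is invariant under adding a constant to all scores, as are all the surrogates analyzed in [8]. Let $\Pi$ be the orthogonal projection onto $V$. We write $L(u),\ell(r)\in\mathbb R^n$ for the vectors of losses over labels.

### 2.1 Calibration and Regret Bounds

The *Bayes risk* of $L$ is $\underline L(p)=\inf_u\langle p,L(u)\rangle$, and its *regret* is $\mathrm{Reg}_L(u,p)=\langle p,L(u)\rangle-\underline L(p)$. The same definitions apply to $\ell$. We denote the sets of minimizers at $p$ by $\Gamma(p)$ for $L$ and $\gamma(p)$ for $\ell$.

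**Definition 2.1.** A surrogate $L$ with link $\psi:V\to\mathcal R$ is *calibrated* for $\ell$ on $\mathcal P\subseteq\Delta$ if
$$\inf\{\mathrm{Reg}_L(u,p):\psi(u)\notin\gamma(p)\}>0\quad\text{for all }p\in\mathcal P.$$
It has a *linear regret bound* on $\mathcal P$, with constant $K>0$, if
$$\mathrm{Reg}_\ell(\psi(u),p)\le K\,\mathrm{Reg}_L(u,p)\quad\text{for all }u\text{ and all }p\in\mathcal P.$$

By default $\mathcal P=\Delta$, where calibration is equivalent to consistency.

**Theorem 2.2** (Frongillo and Waggoner [10]). *If $L$ is polyhedral and $(L,\psi)$ is calibrated for a discrete loss, then $(L,\psi)$ has a linear regret bound.*

For $0\le\epsilon<1$, put $p_\epsilon=(1-\epsilon)p+\epsilon\bar p$ and $\Delta_\epsilon=\{p_\epsilon:p\in\Delta\}$. The *label-smoothed* loss $L_\epsilon$ is defined by $\langle p,L_\epsilon(u)\rangle=\langle p_\epsilon,L(u)\rangle$, and $\ell_\epsilon$ is defined likewise. Statements about $(L,\ell)$ on $\Delta_\epsilon$ are statements about $(L_\epsilon,\ell_\epsilon)$ on $\Delta$. In particular, Theorem 2.2 also holds on $\Delta_\epsilon$.

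### 2.2 Embeddings and the Argmax Link

For $\ell_{\mathcal F}$, the construction of [9] gives the shift-invariant surrogate
$$L_{\mathcal F}(u,y)=\max_{p\in\Delta}\big(\langle p,u\rangle+\underline{\ell_{\mathcal F}}(p)\big)-u_y.\tag{1}$$
It *embeds* the target: $L_{\mathcal F}(\mathbf 1_S)=\ell_{\mathcal F}(S)$, and $\mathbf 1_S$ is optimal exactly when $S$ is. The main theorem of [8, Theorem 4.4] states that (1) is calibrated with argmax when $\mathcal F$ contains all $k$-sets. A mild constraint already breaks this conclusion.

**Example 2.3.** Let $n=5$, and let $\mathcal F$ consist of the pairs containing at most one of the labels $1,2,3$. At $p=(\frac14,\frac14,\frac14,\frac18,\frac18)$, the optimal sets are the six pairs $\{i,j\}$ with $i\le3<j$. By convexity, the average $(\frac13,\frac13,\frac13,\frac12,\frac12)$ of their indicators is optimal for (1). Argmax links it to the suboptimal set $\{4,5\}$.

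### 2.3 First-Order Embeddings

**Definition 2.4.** A surrogate is *regular* if it is convex and differentiable, and $\Gamma$ is single-valued and injective on $\Delta^\circ$. A *plug-in link* for it is any $\psi$ with $\psi(\Gamma(p))\in\gamma(p)$ for all $p\in\Delta^\circ$.

Every calibrated link is a plug-in link. Write $U=\Gamma(\Delta^\circ)$, and let $DL(u):V\to\mathbb R^n$ be the derivative of $L$. A *subgradient matrix* of a convex surrogate at $u$ has as its $y$th row a subgradient at $u$ of the loss for label $y$. By the sum rule, $u$ is optimal for $p$ if and only if $G^\top p=0$ for some such matrix $G$.

Limits of surrogates are pointwise, which for finite convex functions is the same as uniform on compact sets [15, Theorem 10.8]. We often use the following standard *stability of minimizers*. Suppose a finite convex function $f$ has a nonempty bounded set of minimizers, contained in an open set $O$. Then $f$ is bounded away from its minimum outside $O$. Moreover, convex functions converging to $f$ eventually have minimizers, all in $O$.

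**Lemma 2.5.** *Let $L$ be regular.*

1. *The set $U$ is open, $\Gamma:\Delta^\circ\to U$ is a homeomorphism, and $DL(u)$ is injective for $u\in U$.*
2. *Let convex surrogates $L^m$, with minimizer sets $\Gamma^m$, converge to $L$. Let $\mathcal P\subset\Delta^\circ$ be compact and $\eta>0$. For all large $m$ and all $p\in\mathcal P$, the set $\Gamma^m(p)$ is nonempty and lies within $\eta$ of $\Gamma(p)$. Every subgradient matrix of $L^m$ on this set lies within $\eta$ of $DL(\Gamma(p))$.*

*Proof.* Stability of minimizers makes $\Gamma$ continuous, so invariance of domain gives the first two claims. Suppose $DL(\Gamma(p))$ had rank below $n-1$. The kernel of its transpose would contain $p$ and have dimension at least two. It would then contain another point of $\Delta^\circ$, contradicting injectivity of $\Gamma$.

For part 2, compactness and continuity of $\Gamma$ and $DL$ reduce the claim to sequences $p_m\to p$. Then $\langle p_m,L^m\rangle\to\langle p,L\rangle$, so minimizers eventually exist and converge to $\Gamma(p)$. Subgradients at these points converge to the gradients at $\Gamma(p)$ by [15, Theorem 24.5]. ∎

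Thus $DL(\Gamma(p))$ is a bijection from $V$ onto $p^\perp$. If $r,r'\in\gamma(p)$, exactly one direction changes the surrogate at rate $\ell(r')-\ell(r)$. For an embedding $\varphi$, the corresponding direction is $\varphi(r')-\varphi(r)$, regardless of $p$. We ask for the same independence.

**Definition 2.6.** A regular $L$ *embeds $\ell$ to first order* if there are vectors $t_{rr'}\in V$ such that
$$DL(\Gamma(p))\,t_{rr'}=\ell(r')-\ell(r)\qquad\text{for all }p\in\Delta^\circ\text{ and }r,r'\in\gamma(p).\tag{2}$$

**Theorem 2.7.** *Let $\ell$ be a discrete loss, $L$ a regular surrogate, and $\psi$ a plug-in link. The following are equivalent.*

- *(i) $L$ embeds $\ell$ to first order.*
- *(ii) There are polyhedral surrogates $L^m\to L$ and $\epsilon_m\to0$ such that $(L^m,\psi)$ is calibrated on $\Delta_{\epsilon_m}$.*
- *(iii) There are convex surrogates $L^m\to L$, links $\psi^m$, and $\epsilon_m\to0$ such that $(L^m,\psi^m)$ has a linear regret bound on $\Delta_{\epsilon_m}$. The constant may depend on $m$.*

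*If $\ell$ is balanced, in particular for top-$k$ and every $\ell_{\mathcal F}$, the equivalence also holds with the whole simplex $\Delta$ in place of $\Delta_{\epsilon_m}$.*

Theorem 2.2 gives (ii)⇒(iii). We prove (iii)⇒(i) in § 3.1. We prove (i)⇒(ii), including the balanced case, in § 4.

## 3 Previous Smooth Surrogates

We first show that linear regret bounds force condition (2). We then check the condition for three standard families of surrogates.

### 3.1 A Necessary Condition

The proof has two steps. A linear regret bound puts a segment in the optimal set wherever two predictions tie. Convexity in each label then prevents this segment from turning or stretching as the distribution moves along the tie.

**Lemma 3.1.** *Let $L'$ be convex, with a nonempty bounded minimizer set $\Gamma'(p)$ at $p\in\Delta^\circ$. Suppose $(L',\psi')$ has a linear regret bound with constant $1/\lambda$ on a neighborhood of $p$. For any $r,r'\in\gamma(p)$, there are $u,u'\in\Gamma'(p)$ with*
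$$L'(u')-L'(u)=\lambda\big(\ell(r')-\ell(r)\big).$$

*Proof.* A positive combination of the convex functions $L'(\cdot,y)$ is constant on $\Gamma'(p)$, so each is affine there. Hence $Z=L'(\Gamma'(p))$ is compact and convex.

Fix $v\in\Gamma'(p)$ and put $s=\psi'(v)$. The regret bound gives $s\in\gamma(p)$. For $z\in\mathbb R^n$ and small $\theta>0$, the vector $p+\theta z$ is a positive multiple of a distribution near $p$. Let $v_\theta$ be optimal for it. The regret bound and the optimality of $v$ at $p$ give
$$\lambda\theta\langle z,\ell(s)-\ell(r)\rangle\le\langle p+\theta z,L'(v)-L'(v_\theta)\rangle\le\theta\langle z,L'(v)-L'(v_\theta)\rangle.$$
As $\theta\to0$, the points $v_\theta$ approach $\Gamma'(p)$. Therefore
$$\big\langle z,\,L'(v)+\lambda(\ell(r)-\ell(s))\big\rangle\ge\min_{w\in Z}\langle z,w\rangle\quad\text{for every }z.$$
By separation, $L'(v)+\lambda(\ell(r)-\ell(s))\in Z$. The same holds for $r'$, and subtracting proves the lemma. ∎

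*Proof of (iii)⇒(i).* Fix $r,r'$ and put $a=\ell(r')-\ell(r)$. Suppose both predictions are optimal at $p,q\in\Delta^\circ$. They are then optimal on the segment $[p,q]$. Let $\beta>0$ bound all coordinates on this segment from below.

For large $m$, Lemma 3.1 applies to $L^m$ throughout the segment, with some $\lambda=\lambda_m>0$. By Lemma 2.5, there is also $\sigma>0$, independent of $m$, such that $\|Gt\|\ge\sigma\|t\|$ for all $t\in V$ and all subgradient matrices $G$ at the corresponding minimizers.

Fix such an $m$, and let $p_i=p+\frac iN(q-p)$ for $0\le i\le N$. Choose $u_i$ and $u_i+\lambda t_i$ in $\Gamma^m(p_i)$ with
$$L^m(u_i+\lambda t_i)-L^m(u_i)=\lambda a.$$
Choose a subgradient matrix $G_i$ at $u_i$ with $G_i^\top p_i=0$. Make the choices at the two endpoints independently of $N$. The vector
$$B_i(x)=L^m(x)-L^m(u_i)-G_i(x-u_i)$$
is nonnegative and satisfies $\langle p_i,B_i(x)\rangle=\mathrm{Reg}_{L^m}(x,p_i)$. Consequently,
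$$\|B_i(x)\|\le\mathrm{Reg}_{L^m}(x,p_i)/\beta.\tag{3}$$
Taking $x=u_i+\lambda t_i$ gives $G_it_i=a$.

Since $\langle p_i,a\rangle=0$, the points $u_{i-1}$ and $u_{i-1}+\lambda t_{i-1}$ have the same regret $\rho_i$ at $p_i$. Their values under $B_i$ differ by $\lambda(a-G_it_{i-1})=\lambda G_i(t_i-t_{i-1})$. By (3),
$$\|t_i-t_{i-1}\|\le\frac{2\rho_i}{\lambda\sigma\beta}.$$
Optimality of $u_{i-1}$ at $p_{i-1}$ gives
$$\rho_i\le\langle p_i-p_{i-1},L^m(u_{i-1})-L^m(u_i)\rangle.$$
These bounds telescope to
$$\|t_N-t_0\|\le\frac{2}{\lambda\sigma\beta N}\,\langle q-p,L^m(u_0)-L^m(u_N)\rangle.$$
Letting $N\to\infty$ shows that the two endpoint directions are the same vector $t^m$.

Now $\|t^m\|\le\|a\|/\sigma$. By Lemma 2.5, any limit point $t$ of $(t^m)$ satisfies
$$DL(\Gamma(p))t=DL(\Gamma(q))t=a.$$
As $DL(\Gamma(p))$ is injective, $t$ does not depend on $q$. We may therefore take $t_{rr'}=t$. ∎

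### 3.2 A Test for Top-$k$

Call $L$ *symmetric* if it is invariant under permuting scores and labels together. Call a regular $L$ *order-preserving* if $p_i>p_j\iff\Gamma(p)_i>\Gamma(p)_j$ on $\Delta^\circ$. In that case $\psi_k$ is a plug-in link.

For $i\ne j$ and $u_i=u_j$, define the *tie slope*
$$s_{ij}(u)=\langle\nabla L(u,i),e_j-e_i\rangle.$$
For symmetric regular $L$, we have $\Gamma(\bar p)=0$, and $s_0=s_{ij}(0)$ is the same for all pairs.

**Corollary 3.2.** *A symmetric, regular, order-preserving surrogate is a limit of polyhedral surrogates calibrated for $\ell_k$ with $\psi_k$ if and only if*
$$s_{ij}(u)=s_0\quad\text{whenever }u\in U,\ i\neq j,\text{ and }u_i=u_j=u_{[k]}=u_{[k+1]}.\tag{4}$$

*Proof.* When $u\in U$ and $u_i=u_j$, symmetry gives
$$DL(u)(e_j-e_i)=s_{ij}(u)(e_i-e_j),$$
and $s_{ij}(u)\ne0$ by injectivity.

For $u$ as in (4), there is a top-$k$ set $S$ containing $i$ but not $j$. The set $S'$ obtained by exchanging $i$ and $j$ is also a top-$k$ set, and $\ell_k(S')-\ell_k(S)=e_i-e_j$. Both sets are optimal at $\bar p$ as well. Hence (2) forces
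$$t_{SS'}=(e_j-e_i)/s_{ij}(u)=(e_j-e_i)/s_0.$$

Conversely, any two top-$k$ sets of $u$ differ by such exchanges. So (4) implies (2) with $t_{SS'}=(\mathbf 1_{S'}-\mathbf 1_S)/s_0$. Now apply Theorem 2.7. ∎

### 3.3 Analysis of Fenchel–Young Losses

A Fenchel–Young loss [5] has the form $L(u,y)=C(u)-u_y+c_y$ with $C$ convex. Regular examples include cross-entropy, with $\Gamma(p)=\Pi\log p$, and the sparsemax loss, with $\Gamma(p)=\Pi p$.

**Lemma 3.3.** *A regular Fenchel–Young loss embeds every discrete loss to first order.*

*Proof.* At $u=\Gamma(p)$, stationarity gives $DL(u)t=\langle p,t\rangle\mathbf 1-t$ for $t\in V$. If $r,r'\in\gamma(p)$, then $a=\ell(r')-\ell(r)$ is orthogonal to $p$. Hence $t_{rr'}=-\Pi a$ satisfies (2). ∎

### 3.4 Analysis of Pairwise and Constrained Losses

Let $\phi:\mathbb R\to\mathbb R_+$ have a positive, strictly increasing derivative, as $e^x$ and $\log(1+e^x)$ do. The pairwise and constrained losses [12, 17] on $V$ are
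$$L^{\rm pair}(u,y)=\sum_{j\ne y}\phi(u_j-u_y),\qquad L^{\rm con}(u,y)=\sum_{j\ne y}\phi(u_j).$$

**Corollary 3.4.** *Let $L$ be either loss, and let $1\le k<n$. There are a compact $Q\subset V$ and $\eta>0$ such that no convex surrogate on $V$ within $\eta$ of $L$ on $Q$ has a linear regret bound for $\ell_k$, under any link. In particular, no polyhedral surrogate this close is consistent.*

*Proof.* For $p\in\Delta^\circ$, both expected losses are strictly convex and coercive on $V$. Their stationarity conditions are, respectively,
$$p_i\sum_j\phi'(u_j-u_i)=\sum_jp_j\phi'(u_i-u_j),\qquad (1-p_i)\phi'(u_i)=\text{const}.$$
The first says that $p$ is stationary for a Markov chain with positive transition rates. Thus in both cases $u$ determines $p$. Each condition also expresses $p_i$ as a common strictly increasing function of $u_i$. Both losses are therefore regular and order-preserving, and they are symmetric.

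Take $u=\tau\Pi e_n$, with $\tau<0$ if $k\le n-2$ and $\tau>0$ if $k=n-1$. For small $|\tau|$ we have $u\in U$ and $u_1=u_2=u_{[k]}=u_{[k+1]}$. The tie slopes $s_{12}(u)$ are $(n-1)\phi'(0)+\phi'(\tau)$ and $\phi'(-\tau/n)$. Neither equals its value at $\tau=0$. So (4) fails, and hence so does (iii).

If no $Q$ and $\eta$ worked, balls of radius $m$ and accuracies $1/m$ would produce a sequence satisfying (iii). ∎

## 4 New Consistent Surrogates

A convex function can be approximated by a maximum of tangent planes. An arbitrary choice of planes perturbs the equalities (2) and can destroy consistency. We preserve them by raising each plane according to the number of equalities it satisfies. Using a hierarchy of scales for intersections of hyperplanes is an old idea, found in work on the perceptron cycling theorem [3, 4] and on convex invariant regions [1].

### 4.1 Formulating $L^m$

**Lemma 4.1.** *Let $f:V\to\mathbb R$ be convex and differentiable, $\mathcal H$ a finite family of closed convex subsets of $V$, $Q\subset V$ a closed ball, and $\eta>0$. There is a polyhedral $\tilde f$ with $f<\tilde f\le f+\eta$ on $Q$ such that*
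$$\nabla f(u)\in H\ \Longrightarrow\ \partial\tilde f(u)\subseteq H\qquad\text{for all }u\in Q,\ H\in\mathcal H.$$

*Proof.* Let $f_x$ be the tangent plane at $x$, and put
$$B(u,x)=f(u)-f_x(u)\ge0,\qquad I(x)=\{H\in\mathcal H:\nabla f(x)\in H\}.$$
Since $\nabla f$ is continuous, $B$ is continuous, and $\{x:I(x)\subseteq I_0\}$ is open for each $I_0\subseteq\mathcal H$.

*Claim.* For each $w>0$, there are $\delta(w)>0$ and a finite $N(w)\subset Q$ with the following property. If $u,x\in Q$ and $B(u,x)\le\delta(w)$, then some $x'\in N(w)$ satisfies
$$B(u,x')<w/2\quad\text{and}\quad I(u)\cup I(x)\subseteq I(x').\tag{5}$$

For fixed $x'$, the pairs $(u,x)$ satisfying (5) form an open subset of $Q^2$. If $B(u,x)=0$, then $u$ minimizes $f-f_x$, so $\nabla f(u)=\nabla f(x)$ and (5) holds with $x'=u$. Finitely many of these open sets therefore cover the compact set $\{B=0\}\cap Q^2$. On the compact remainder, $B$ is bounded away from zero. This proves the claim.

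Let $h=|\mathcal H|$. Set $w_h=\eta$ and $w_{j-1}=\min\{\delta(w_j),w_j/2\}$ for $j=h,\dots,1$. With $N=\bigcup_{j=0}^hN(w_j)$, define
$$\tilde f(u)=\max_{x\in N}\big(f_x(u)+w_{|I(x)|}\big)=f(u)+\max_{x\in N}\big(w_{|I(x)|}-B(u,x)\big).\tag{6}$$
Clearly $\tilde f\le f+\eta$. The claim with $x=u$ and $w=w_0$ gives $\tilde f>f$ on $Q$.

Suppose $x$ attains (6) at $u\in Q$, and put $j=|I(x)|$. Then $B(u,x)<w_j$. If $I(u)\not\subseteq I(x)$, then $j<h$ and $B(u,x)\le\delta(w_{j+1})$. The claim supplies $x'\in N$ with $|I(x')|\ge j+1$ and
$$w_{|I(x')|}-B(u,x')>w_{j+1}/2\ge w_j.$$
This contradicts the choice of $x$. Thus $I(u)\subseteq I(x)$ for every maximizer $x$. The lemma follows because $\partial\tilde f(u)$ is the convex hull of their gradients. ∎

Now assume (i). For each label $y$, apply Lemma 4.1 to $L(\cdot,y)$ on the ball $Q_m$ of radius $m$ about the origin, with $\eta=1/m$ and the sets
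$$H^y_{rr'}=\{g\in V:\langle g,t_{rr'}\rangle=\ell(r',y)-\ell(r,y)\}.$$
Let $L^m(\cdot,y)=\max\{\tilde f,0\}$. Since $\tilde f>0$ on $Q_m$, this changes neither values nor subdifferentials there. Each $L^m$ is a polyhedral surrogate, and $L^m\to L$.

### 4.2 The Prescribed Link Is Calibrated

The construction only preserves ties between predictions. A connectedness argument turns this into calibration.

**Theorem 4.2.** *For each $\epsilon\in(0,1)$ and all large $m$, the surrogate $L^m$ is calibrated on $\Delta_\epsilon$ with every plug-in link of $L$.*

*Proof.* For $u\in U$, write $\hat\gamma(u)=\gamma(\Gamma^{-1}(u))$. For $A\subseteq\mathcal R$, the set
$$U_A=\{u\in U:\hat\gamma(u)\subseteq A\}$$
is open, and every plug-in link maps it into $A$.

Partition $\Delta_\epsilon$ into the finitely many convex sets $\mathcal P_A=\{p\in\Delta_\epsilon:\gamma(p)=A\}$. Choose a point $p_A$ in each nonempty one. By Lemma 2.5, for large $m$:

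- $\Gamma^m(p)$ is a nonempty compact convex subset of $U\cap Q_m$ for every $p\in\Delta_\epsilon$;
- $\Gamma^m(p_A)\subset U_A$ for every chosen point $p_A$.

Let $p\in\mathcal P_A$ and $u\in\Gamma^m(p)$. Choose a subgradient matrix $G$ of $L^m$ at $u$ with $G^\top p=0$. For $r,r'\in\hat\gamma(u)$, equation (2) and Lemma 4.1 give $Gt_{rr'}=\ell(r')-\ell(r)$. Hence
$$\langle p,\ell(r')-\ell(r)\rangle=0.$$
So either all predictions in $\hat\gamma(u)$ are optimal at $p$, or none is. That is,
$$\Gamma^m(p)\subset U_A\cup U_{\mathcal R\setminus A}.$$

These two open sets are disjoint, so the convex set $\Gamma^m(p)$ lies in one of them. By stability of minimizers, each alternative holds on a relatively open subset of $\mathcal P_A$. The first holds at $p_A$, and $\mathcal P_A$ is connected. Therefore $\Gamma^m(p)\subset U_A$ throughout $\mathcal P_A$.

Finally, $\mathrm{Reg}_{L^m}(\cdot,p)$ is bounded away from zero outside $U_A$. Inside $U_A$, the link returns an element of $A=\gamma(p)$. This is calibration at $p$. ∎

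*Proof of (i)⇒(ii).* Apply Theorem 4.2 with $\epsilon\to0$ and pass to a subsequence. If $\ell$ is balanced, then $\ell_\epsilon=(1-\epsilon)\ell+\text{const}$. The label-smoothed surrogates $(L^m)_{\epsilon_m}$ are therefore calibrated for $\ell$ on all of $\Delta$, with the same link. They are polyhedral and still converge to $L$. This completes the proof of Theorem 2.7. ∎

**Corollary 4.3.** *Every regular Fenchel–Young loss is a limit of polyhedral surrogates, each calibrated for every $\ell_{\mathcal F}$ with every plug-in link. In particular, cross-entropy is a limit of polyhedral surrogates, each calibrated for top-$k$ with $\psi_k$ for all $k$.*

*Proof.* There are finitely many families $\mathcal F$, and Lemma 3.3 applies to each. In § 4.1, use the sets $H^y_{rr'}$ of all these targets together. ∎

## 5 Regret Comparison

Theorem 2.7 does not bound the regret constant. We now determine how large it must be for the targets $\ell_{\mathcal F}$ under argmax. To rule out rescaling, call a surrogate *normalized* if it is nonnegative and $\underline L\le1$ on $\Delta$. The surrogate (1) is normalized.

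If the link may be chosen freely, constant $n$ suffices, by a Carathéodory argument as in [6]. The minimax theorem shows that $L_{\mathcal F}(u)$ is coordinatewise at least a convex combination of target loss vectors. These lie in a hyperplane, so at most $n$ are needed. The two losses have the same Bayes risk, so linking to the set of largest weight gives constant $n$. With argmax, the constant is much larger.

**Theorem 5.1.**

1. *For all $1\le k<n$, there is a normalized polyhedral surrogate that has a linear regret bound with constant $4n(2k)^{n/2}$ for every family $\mathcal F$ of $k$-sets and every argmax link.*
2. *As $k\to\infty$, uniformly in $n\ge2k$, there is a family $\mathcal F$ with the following property. If a normalized convex surrogate on $\mathbb R^n$ has a linear regret bound for $\ell_{\mathcal F}$ under an argmax link, its constant is at least $k^{(1/2-o(1))n}$.*

The optimal worst-case constant is thus $k^{(1/2+o(1))n}$. The lower bound assumes neither shift-invariance nor the existence of minimizers. The proofs are in Appendices A and B.

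## 6 Discussion

Smooth surrogates that are equally able to rank the labels can behave very differently under approximation. Cross-entropy has consistent polyhedral surrogates arbitrarily nearby. The pairwise logistic loss has a whole neighborhood in which no convex surrogate has a linear regret bound. For top-$k$, the tie slope (4) separates the two cases.

The characterization concerns regular surrogates of dimension $n-1$. With extra coordinates, $DL$ need not be injective, and the necessity proof does not apply. For unbalanced targets, our construction covers every compact subset of $\Delta^\circ$ but not the boundary. The surrogates may also have very many pieces, and we make no claim of computational efficiency. It would be useful to identify natural families $\mathcal F$ for which argmax allows both a compact surrogate and a polynomial regret constant.

## A Additional Derivations for the Upper Bound

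We construct a convex function that does not increase under small perceptron steps. Boundedness of such dynamics is classical [4], and quantitative, convex and polyhedral versions appear in [1, 3, 11]. We give a direct proof with the constant needed here.

### A.1 Constructing the Surrogate

Let $\mathcal A\subset V$ consist of the nonzero differences of indicators of $k$-sets. Their norms are at most $R=\sqrt{2k}$. Put $\delta=1/(2nR^{n-1})$ and $\eta=\delta/8$.

For linearly independent $\mathcal B\subseteq\mathcal A$, let $\operatorname{vol}\mathcal B$ be the square root of its Gram determinant, with $\operatorname{vol}\emptyset=1$. Integrality and Hadamard's inequality give $1\le\operatorname{vol}\mathcal B\le R^{|\mathcal B|}$. Define
$$\rho_{\mathcal B}=\delta\,|\mathcal B|\,R^{|\mathcal B|}/\operatorname{vol}\mathcal B\le\tfrac12.$$
Let $N_{\mathcal B}$ be a finite $\eta$-net of the radius-4 ball in $V\cap\mathcal B^\perp$. Set
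$$D(u)=\min_{\mathcal B,\ q\in N_{\mathcal B}}\big(\|u-q\|^2-\rho_{\mathcal B}^2\big),\qquad L(u,y)=\tfrac12\big(\|u-\Pi e_y\|^2-D(u)+\eta^2\big).$$
Then $L(u,y)=C(u)-u_y+\text{const}$, where $C(u)=\frac12(\|u\|^2-D(u))$ is a maximum of affine functions with slopes $q$. So $L$ is polyhedral.

We have $D\ge-\frac14$ everywhere, so $L(0,y)\le1$. For $\|u\|\le4$ we have $D(u)\le\eta^2$, so $L(u,y)\ge\frac12\|u-\Pi e_y\|^2$. In particular $L(u,y)\ge2$ when $\|u\|=3$, and by convexity whenever $\|u\|\ge3$. Thus $L$ is normalized.

**Lemma A.1.** *Suppose $\|u\|\le4$, the pair $(\mathcal B,q)$ attains $D(u)$, and $a\in\mathcal A$ satisfies $\langle a,q\rangle>0$. Then $\langle a,u\rangle>R\delta/2$.*

*Proof.* Let $\bar u,\bar a$ be the projections of $u,a$ onto $\mathcal B^\perp$. Put $t=\|u-\bar u\|$, $c=\|a-\bar a\|$ and $\rho=\rho_{\mathcal B}$. Minimality gives $\|\bar u-q\|\le\eta$ and $t^2-\rho^2\le D(u)\le\eta^2$. Hence $t\le\rho+\eta$.

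Since $\langle a,q\rangle\ne0$, we have $\bar a\neq0$, and $\mathcal B'=\mathcal B\cup\{a\}$ is independent. Its volume is $\|\bar a\|\operatorname{vol}\mathcal B$, so $\|\bar a\|\rho_{\mathcal B'}\ge R(\rho+\delta)$. Comparing with the nearest point of $N_{\mathcal B'}$ gives
$$t^2-\rho^2\le D(u)\le t^2+\langle a,\bar u\rangle^2/\|\bar a\|^2+\eta^2-\rho_{\mathcal B'}^2.$$
Using $c^2+\|\bar a\|^2\le R^2$, we obtain
$$\langle a,\bar u\rangle^2\ge c^2\rho^2+2R^2\rho\delta+R^2(\delta^2-\eta^2)\ge\big(c\rho+R(\delta-\eta)\big)^2.$$
Since $\langle a,\bar u\rangle>-R\eta$, it follows that $\langle a,\bar u\rangle\ge c\rho+R(\delta-\eta)$. Therefore
$$\langle a,u\rangle\ge\langle a,\bar u\rangle-ct\ge R(\delta-2\eta)>R\delta/2.\qquad∎$$

### A.2 Proof of Theorem 5.1(1)

If $\|u\|\ge3$, the surrogate regret is at least 1, while the target regret is at most 1.

Otherwise, take $S\in T_{\mathcal F}(u)$ and $S^*\in\gamma(p)$, which we may assume distinct. Put $a=\mathbf 1_{S^*}-\mathbf 1_S$, $\lambda=\delta/(2R)$ and $u'=u+\lambda a$. Then $\|u'\|\le4$. Since $\langle a,u\rangle\le0$, we also have $\langle a,u'\rangle\le R\delta/2$.

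By Lemma A.1, an active slope $q$ of $C$ at $u'$ satisfies $\langle a,q\rangle\le0$. Hence $C(u)\ge C(u')$, and
$$\mathrm{Reg}_L(u,p)\ge\langle p,L(u)-L(u')\rangle\ge\lambda\langle p,a\rangle=\lambda\,\mathrm{Reg}_{\ell_{\mathcal F}}(S,p).$$
Finally, $1/\lambda=4n(2k)^{n/2}$. ∎

## B Additional Derivations for the Lower Bound

Let $L$ be a normalized convex surrogate on $\mathbb R^n$ with regret constant $K$ for $\ell_{\mathcal F}$ under an argmax link. We first find nearly optimal scores that reproduce any tie of the target. We then choose $\mathcal F$ so that such scores lie in very thin cones.

### B.1 Reproducing Ties

The regret bound holds for every $S\in T_{\mathcal F}(u)$. Indeed, $S$ is the unique maximizer at $u+\tau\mathbf 1_S$ for $\tau>0$, and $L$ is continuous.

Also, if $q/(1+\tau)\le p\le(1+\tau)q$ coordinatewise, then normalization gives
$$\mathrm{Reg}_L(u,p)\le(1+\tau)\mathrm{Reg}_L(u,q)+(1+\tau)^2-1.\tag{7}$$

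**Lemma B.1.** *For every $p\in\Delta^\circ$ and $\delta>0$, some $u$ satisfies $\mathrm{Reg}_L(u,p)\le\delta$ and $\gamma(p)\subseteq T_{\mathcal F}(u)$.*

*Proof.* Let $E=\operatorname{span}\{\mathbf 1_S-\mathbf 1_{S'}:S,S'\in\gamma(p)\}$, and let $Q$ be its closed ball of radius $\rho$. For small $\rho$, we have $p+Q\subset\Delta^\circ$, and compactness gives $c>0$ such that:

- every $S\notin\gamma(p)$ has regret at least $c$ throughout $p+Q$;
- $\max_{S\in\gamma(p)}w(S)-\min_{S\in\gamma(p)}w(S)\ge c$ for all $w\in E$ with $\|w\|=\rho$.

Take $0<\eta<c/K$. Surrogate regret is convex in the score and continuous on $\Delta^\circ$. A partition of unity therefore gives a continuous $v:Q\to\mathbb R^n$ with $\mathrm{Reg}_L(v(w),p+w)\le\eta$. The regret bound implies $T_{\mathcal F}(v(w))\subseteq\gamma(p)$.

Let $g(w)$ be the projection of $v(w)$ onto $E$. If $g$ has no zero, Brouwer's theorem gives $w=-\rho g(w)/\|g(w)\|$. Any $S\in T_{\mathcal F}(v(w))$ then minimizes $w(S)$ over $\gamma(p)$. Its regret at $p+w$ is at least $c>K\eta$, a contradiction.

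So $g(w)=0$ for some $w$. All sets in $\gamma(p)$ tie at $u=v(w)$, and hence all are maximizers. By (7), small enough $\rho$ and $\eta$ give $\mathrm{Reg}_L(u,p)\le\delta$. ∎

### B.2 Constructing the Family

Alon and Vũ [2] proved that the largest absolute entry of the inverse of an invertible $b\times b$ zero-one matrix is $b^{(1/2+o(1))b}$, maximized over all such matrices. Take an extremal matrix $W$ with $b=\lfloor k/\log k\rfloor$, permuted so that this entry is $(W^{-1})_{11}$. Put
$$J=\lfloor(n-2b-28)/b\rfloor,\qquad M=|(W^{-1})_{11}|^J=k^{(1/2+o(1))n}.$$

**Labels.** Use five *tags*, twenty *probes* $j,\bar j$ for $1\le j\le10$, one *input* $\alpha$, and $J$ *blocks* of $b$ labels. Of the remaining labels, $b+1$ are *inner pads*. The rest, at least $b+1$ in number, are *outer pads*.

Let $S_0$ consist of the inner pads and enough block labels to have size $k-2$. This is possible for large $k$, since $n\ge2k$. Fix a pad $o$. For a probe, input or block label $l$, define
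$$x_l(u)=\begin{cases}u_o-u_l,&l\in S_0,\\ u_l-u_o,&l\notin S_0.\end{cases}$$
For a set $I$ of at most $b+1$ such labels, form $S_I$ from $S_0\triangle I$ by removing inner pads or adding outer pads until the size is $k-2$. When all pads have equal scores,
$$u(S_I)-u(S_0)=\sum_{l\in I}x_l(u).\tag{8}$$

**Equations.** Let $X\subset\mathbb R^n$ be the subspace on which all pads have equal scores and
$$x_j+x_{\bar j}=0\quad(1\le j\le10),\qquad Wx^{(g)}+x^{(g-1)}_1e_1=0\quad(1\le g\le J).\tag{9}$$
Here $x^{(g)}$ lists the variables of block $g$, and $x^{(0)}_1=x_\alpha$. Each scalar equation in (9) sets a sum of at most $b+1$ distinct variables to zero.

On $X$ we have $x^{(J)}_1=\mu x_\alpha$ for a constant $\mu$ with $|\mu|=M$. Write $s=-x_\alpha$ and $d_j=e_j-e_{\bar j}$. Every $u\in X$ satisfies
$$u-\sum_{j=1}^{10}x_j(u)d_j\in X_0,\qquad X_0=\{u\in X:x_1=\dots=x_{10}=0\}.\tag{10}$$
The space $X_0$ has dimension 7, with coordinates $u_o$, $s$ and the five tag scores.

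**Sets.** For $1\le i\le10$, let $\mathcal E_i$ contain:

- $S_0$, and all sets obtained from it by exchanging one inner pad for an outer pad;
- the set $S_I$ for the support $I$ of each scalar equation in (9);
- the set $S_I$ for the support of the equation $x_i+x^{(J)}_1=0$.

Put $S_j^+=S_{\{j,\alpha\}}$ and $S_j^-=S_{\{\bar j,\alpha\}}$. By (8), $u(S_j^\pm)-u(S_0)=\pm x_j-s$ on $X$. Let $T_1,\dots,T_{10}$ be the ten pairs of tags, and define
$$\mathcal F=\bigcup_{i=1}^{10}\big\{S\cup T_i:S\in\mathcal E_i\cup\{S_j^+,S_j^-:j\ne i\}\big\}.$$

Say that $u$ has *type $i$* if $S\cup T_i\in T_{\mathcal F}(u)$ for all $S\in\mathcal E_i$. For $v\in\mathbb R^{10}$, write $d(v)=\sum_jv_jd_j$.

**Lemma B.2.**

1. *If $u$ has type $i$, then $u\in X$, $|x_i|=Ms$, and $|x_j|\le s$ for the nine indices $j\ne i$.*
2. *If $T_{\mathcal F}(u)=\mathcal F$, then $u\in X_0$.*
3. *Suppose $v_i=0$ and $\|v\|_\infty=1$. There are $z^\pm\in V$ of type $i$ with $z^+-z^-=2d(v)$, and sets $P^\pm\in T_{\mathcal F}(z^\pm)$, such that $z^\mp(P^\pm)=\max_{S\in\mathcal F}z^\mp(S)-2$.*

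*Proof.* For part 1, the pad exchanges force equal pad scores. The other ties give (9) and $x_i=\mu s$. Optimality against $S_j^\pm\cup T_i$ gives $|x_j|\le s$.

In part 2, $u$ has every type. The additional ties give $x_j=s=-x_j$ for all $j$.

For part 3, choose $z\in X$ with $s=1$, $x_i=\mu$, and $x_j=0$ for $j\ne i$. Give the tags in $T_i$ sufficiently large scores, and subtract a multiple of $\mathbf 1$ so that $z\in V$. Then $z^\pm=z\pm d(v)$ have type $i$. Choose $j$ with $|v_j|=1$. Take $P^\pm=S_j^\pm\cup T_i$ if $v_j=1$, and interchange them otherwise. ∎

### B.3 Proof of Theorem 5.1(2)

The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained [15, Theorem 16.4]. Applied at zero, this gives affine functions $\Lambda_y\le L(\cdot,y)$ whose sum is the constant $n\underline L(\bar p)\le n$. Write $\Lambda(u)=\Lambda(0)-Au$. Then
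$$\|L(u)-\Lambda(u)\|_1=n\,\mathrm{Reg}_L(u,\bar p).\tag{11}$$

The subspace
$$H=\{v\in\mathbb R^{10}:\langle d(v),Au\rangle=0\text{ for all }u\in X_0\}$$
has dimension at least 3. Let
$$\kappa=\max\{|\langle d(v),Ad_j\rangle|:v\in H,\ \|v\|_\infty\le1,\ 1\le j\le10\},$$
attained at $(v^*,i)$. Since $\dim H\ge3$, some $v\in H$ satisfies $\|v\|_\infty=1$, $v_i=0$ and $\langle d(v),Ad_i\rangle=0$. Take $z^\pm$ and $P^\pm$ from Lemma B.2(3).

For small $\theta>0$, apply Lemma B.1 with accuracy $\theta^2$ at $p^\pm=\bar p+\theta z^\pm$ and at $\bar p$. This gives scores $u^\pm$ of type $i$, with $P^\pm\in T_{\mathcal F}(u^\pm)$, and a score $u^0\in X_0$. Put $s^\pm=s(u^\pm)\ge0$. By (7) and (11), each of these three scores satisfies
$$L(u)=\Lambda(u)+o(1),\qquad\|L(u)\|_1\le n+o(1)\qquad\text{as }\theta\to0.$$

We first bound $s^\pm$. By (10) and Lemma B.2(1),
$$(M-9)\kappa s^\pm\le|\langle d(v^*),A(u^\pm-u^0)\rangle|\le\|L(u^\pm)-L(u^0)\|_1+o(1)\le2n+o(1).\tag{12}$$

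Next, $P^\pm$ has target regret $2\theta$ at $p^\mp$. The regret bound gives
$$\frac{4\theta}K\le\mathrm{Reg}_L(u^+,p^-)+\mathrm{Reg}_L(u^-,p^+)\le\langle p^+-p^-,L(u^-)-L(u^+)\rangle+2\theta^2.$$
Divide by $2\theta$, and use (10), the choice of $v$, and (12):
$$\frac2K\le\langle d(v),A(u^+-u^-)\rangle+o(1)\le9\kappa(s^++s^-)+o(1)\le\frac{36n}{M-9}+o(1).$$
Letting $\theta\to0$ yields
$$K\ge\frac{M-9}{18n}=k^{(1/2-o(1))n}.\qquad∎$$
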